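# Beyond the Bias Threshold: How Often Must Averaging an Unbiased and a Possibly Biased Estimator Hurt?

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-dependent average of an unbiased and a possibly biased estimator cannot beat the unbiased estimator at every bias. Standard proposals help when the bias is small and hurt at every sufficiently large bias. We ask how large the set of harmful biases has to be.

For jointly normal estimators with known covariance, we give sharp answers. A rule with a fixed gain at zero bias must harm a subset of the standardized biases in $[0,T]$ of length at least $\sqrt{2\log T}-O(1)$, and a rule designed for $T$ attains this. If one rule must serve every $T$, the optimal length increases by the factor $((1+\sqrt5)/2)^{5/2}$. If its weight must also decrease with the disagreement between the estimators, the factor is $(1+\sqrt2)^2$. Both factors are attained by rules whose mean-squared error is uniformly close to that of the usual plug-in average.

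We also give a series test for where harm can be placed, and show that studentizing changes the answer: with $\nu$ degrees of freedom, the least upper density of harmful biases is of order $\nu^{-1/2}$.

## 1 Introduction

Suppose that a scalar $\theta_0$ has an unbiased estimator $\hat\theta_u$ and a second estimator $\hat\theta_b$ with unknown bias $\mu$. A common strategy is to report a weighted average, choosing the weight by how well the two agree.

**Example 1 (A trial and an observational study).** Here $\hat\theta_u$ comes from a randomized trial, $\hat\theta_b$ comes from observational records, and $\mu$ reflects unmeasured confounding.

Oberst et al. (2022) compare such strategies through the *performance curve*, the mean-squared error (MSE) relative to $\hat\theta_u$ as a function of $\mu$. One of their main summaries is the *bias threshold*, beyond which combining stops helping. Admissibility of $\hat\theta_u$ explains why some biases must be harmful. It does not explain why the harmful biases should form a half-line. We therefore ask: **how small can the set of harmful biases be for a weighted average?**

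The set must have infinite length, but it can be extremely sparse. The table gives the least possible length of its intersection with $[0,T]$, with bias measured in standard errors of $\hat\theta_b-\hat\theta_u$. The last three rows refer to upper limits as $T\to\infty$.

| Rules | Least harmful length |
|---|---|
| Standard proposals | $T-O(1)$ |
| Nonnegative weights, designed for $T$, fixed gain at zero bias | $\sqrt{2\log T}+O(1)$ |
| Nonnegative weights, one rule for all $T$ | $\big(\tfrac{1+\sqrt5}{2}\big)^{5/2}\sqrt{2\log T}$ |
| Nonincreasing nonnegative weights, one rule for all $T$ | $(1+\sqrt2)^2\sqrt{2\log T}$ |
| Studentized nonnegative weights, $\nu$ degrees of freedom | order $T/\sqrt\nu$ |

## 2 Statistical Framework

### 2.1 Setup: Averaging Rules

Until Section 6, $(\hat\theta_u,\hat\theta_b)$ is normal with mean $(\theta_0,\theta_0+\mu)$, known variances $\sigma_u^2,\sigma_b^2$, and known covariance $\sigma_{bu}<\sigma_u^2$. Put
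$$D=\hat\theta_b-\hat\theta_u,\quad \sigma_D^2=\operatorname{var}(D),\quad Z=\frac D{\sigma_D},\quad t=\frac\mu{\sigma_D},\quad \lambda^*=\frac{\sigma_u^2-\sigma_{bu}}{\sigma_D^2}.$$
Then $Z\sim\mathcal N(t,1)$, and $\lambda^*$ is the optimal weight when $\mu=0$. We write $\phi$ for the standard normal density.

**Definition 1.** An *averaging rule* is an estimator
$$\hat\theta=\hat\theta_u+\lambda^*w(|Z|)\,D,$$
where $w\ge0$ is measurable, bounded, and not almost everywhere zero. The rule is *monotone* if $w$ is nonincreasing.

This includes every nontrivial convex combination whose weight depends on $|D|$. Define
$$g(z)=zw(|z|),\qquad b(t)=E_t\,g(Z),\qquad h(t)=2b'(t)-E_t\,g(Z)^2 .$$
We call $g$ the *correction* and $h$ the *gain*. With $\rho=\lambda^*\sigma_D/\sigma_u$, the performance curve is
$$\frac{\operatorname{MSE}(\hat\theta)}{\operatorname{MSE}(\hat\theta_u)}=1-\rho^2h(t).\tag{1}$$

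The reference estimator of Oberst et al. has $g_{\rm ref}(z)=z/(1+z^2)$. We say that a property is achieved by *near-reference rules* if, for every $\epsilon>0$, it is achieved by a rule with $0\le w\le1$ and $\sup_t|h(t)-h_{\rm ref}(t)|\le\epsilon$.

### 2.2 Limitations of Existing Rules

With fixed tuning parameters, the other proposals reviewed by Oberst et al. are also monotone averaging rules. Up to constant factors, their weights are:

- $\min(c,z^{-2})$ for clipped shrinkage;
- $(1+cz^2)^{-1}$ for adaptive linear combination;
- $1\{z<c\}$ for testing;
- $\min(1,c/z)$ for anchored thresholding.

In each case the correction $g$ is eventually monotone, which has the following consequence.

**Proposition 1 (A half-line of harm).** *If the correction of an averaging rule is monotone on some interval $[A,\infty)$, then $h(t)<0$ for all sufficiently large $t$.*

Proofs are collected in Appendix A.

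## 3 Harm Sets

### 3.1 Definition

The gain is even, so it suffices to consider positive biases.

**Definition 2.** The *harm set* of a rule is $H=\{t>0:h(t)<0\}$. Its *harmful length* is the Lebesgue measure $m(T)=|H\cap[0,T]|$.

Since $h$ is real-analytic, $H$ is a locally finite union of open intervals.

### 3.2 Anatomy of a Harm Set

Consider intervals $I_k=(a_k,a_k+\ell_k)$, $k\ge1$, with $a_1\ge2$, $a_k\to\infty$, and gaps $d_k=a_{k+1}-a_k-\ell_k\ge0$. Set
$$c_k=\exp\Big(-\frac12\sum_{j\le k}\ell_j^2\Big).$$

**Theorem 1 (Series test).**

1. *Suppose $\sum_k(\ell_k/a_k)^2<\infty$. If $H\setminus\bigcup_kI_k$ is bounded for some averaging rule, then $\sum_kc_kd_k<\infty$.*
2. *Suppose $\ell_k,d_k\ge1$ and $\sum_kc_kd_k<\infty$. Then there are near-reference rules with $h(t)>0$ for all large $t$ outside $\bigcup_k(a_k-2,\ a_k+\ell_k+2)$.*

Two constraints explain the series. First, Jensen's inequality gives
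$$h(t)\ge0\quad\Longrightarrow\quad b'(t)\ge \tfrac12b(t)^2.\tag{2}$$
Nonnegative weights make $b$ positive, and a positive solution of (2) blows up. So $b$ must repeatedly fall, and it can only fall inside $H$. Second, Gaussian smoothing limits the speed of the fall: an interval of length $\ell$ can lower $\log b$ by about $\ell^2/2$ at most.

The sign restriction is essential. If $g(z)=-1/z$ for large $|z|$, then $2g'-g^2=z^{-2}$ there, and $H$ is bounded.

### 3.3 Comparison to Previous Analyses

The reduction (1) to a normal mean problem is standard; see Bickel (1984), Hjort (2026), and Armstrong, Kline and Sun (2023). The reference correction goes back to Thompson (1968). De Chaisemartin and D'Haultfœuille (2020) compare its largest gain with its largest loss.

Hodges and Lehmann (1952), Bickel (1983), Brown and Low (1996), and Armstrong et al. study how *high* a risk curve must rise in exchange for good performance elsewhere. Hjort's tolerance radius and the bias threshold of Oberst et al. locate a crossing for particular estimators. The b-value of Lin, Bickel and Ding (2026) is a related threshold for significance. To our knowledge, the least size of the harm set over averaging rules has not been determined before, even in order of magnitude.

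The closest argument is the admissibility proof of Hodges and Lehmann (1951), from which we take the blow-up idea. Our constructions use the identity of Stein (1981); see DasGupta and Strawderman (1997) for its connection to Riccati equations. The curvature bound for Gaussian mixtures in Lemma 1 is classical. Our final optimization over sequences follows the style of linear search problems (Beck and Newman, 1970).

## 4 Methods for Making Harm Sparse

For the piecewise smooth corrections below, Stein's identity reads
$$h=\phi*M,\qquad M=2\,dg-g^2\,dz,\tag{3}$$
where $M$ is an even signed measure. We let $g$ rise slowly enough that $M$ has a nonnegative density, and reset it by occasional downward jumps.

### 4.1 A notched rule

Take intervals as in Theorem 1(2). Let $c(z)=c_k$ on the gap $[a_k+\ell_k,a_{k+1})$, and $c(z)=0$ elsewhere. Let $\chi(z)=2$ on the last unit of each gap, and $\chi(z)=1$ elsewhere. Put $u(z)=1-2\int_z^\infty c$, and choose $K$ with $u(a_K)\ge1/2$. Define
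$$g(z)=\begin{cases}g_{\rm ref}(z),&0\le z<a_K,\\ \chi(z)c(z)u(z),&z\ge a_K.\end{cases}\tag{4}$$
Each downward jump beyond $a_K$ lies between two upward jumps, which confine the harm it causes.

### 4.2 A monotone rule

A monotone rule cannot jump upward. Instead, take $a_0=A\ge3$ and $a_{k+1}\ge2a_k$, and define
$$g(z)=\begin{cases}g_{\rm ref}(z),&0\le z<A,\\[2pt] \dfrac{\log z}{a_{k+1}\log^2a_{k+1}},&a_k\le z<a_{k+1}.\end{cases}\tag{5}$$

**Proposition 2 (Harm stays near the jumps).** *Rule (5) is monotone, with $0<w\le1$ and $\sup|h-h_{\rm ref}|\le4/A$. Put $R_k=1+\sqrt{2\log a_{k+1}}$. If $a_1$ exceeds a constant depending only on $A$, then $h>0$ on $[a_k+R_k,\ a_{k+1}-R_k]$ for every $k\ge0$.*

## 5 Theoretical Bounds on Harmful Length

We first consider a given range of biases.

**Theorem 2 (A known range).** *For an averaging rule, let $\kappa=E_0[Z^2w(|Z|)]$. For every $T\ge1+2/\kappa$,*
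$$m(T)\ge\sqrt{2\log\frac{T}{1+2/\kappa}}-1 .$$
*If $h(0)>0$, then $1+2/\kappa\le5/h(0)$. Conversely, for each $\epsilon>0$ and each large $T$, some monotone rule has $\sup|h-h_{\rm ref}|\le\epsilon$ and $m(T)\le\sqrt{2\log T}+O_\epsilon(1)$.*

Our main result gives the exact price of using a single rule for all ranges.

**Theorem 3 (An unknown range).** *Let $\tau=(1+\sqrt5)/2$. Then*
$$\min_{\text{averaging rules}}\ \limsup_{T\to\infty}\frac{m(T)}{\sqrt{2\log T}}=\tau^{5/2}\approx3.33,$$
$$\min_{\text{monotone rules}}\ \limsup_{T\to\infty}\frac{m(T)}{\sqrt{2\log T}}=(1+\sqrt2)^2\approx5.83 .$$
*Both minima are attained by near-reference rules.*

To see where the constants come from, note that long harmful intervals are efficient, because the permitted fall in $\log b$ is quadratic in their length. However, each interval must come before the long safe stretch that it makes possible. If $\sqrt{\log a_k}$ grows geometrically with ratio $r$, the two constructions give the factors
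$$r\sqrt{\frac{r+1}{r-1}}\qquad\text{and}\qquad\frac{r(r+1)}{r-1}.$$
These are minimized at the golden ratio $\tau$ and the silver ratio $1+\sqrt2$, respectively. The lower bounds show that no other rule or spacing does better.

## 6 Estimated Variances and Non-Normal Estimators

Suppose the covariance matrix is known only up to scale. We observe $\hat\sigma_D=\sigma_DU$, where $\nu U^2\sim\chi^2_\nu$ is independent of the estimators. A *studentized averaging rule* replaces $w(|Z|)$ by $w(|Z|/U)$. Equations (1) and (2) still hold, with $Zw(|Z|/U)$ in place of $g(Z)$.

**Theorem 4 (Studentizing forces positive upper density).** *For every integer $\nu\ge1$,*
$$\frac1{1+\sqrt{\nu+2}}\ \le\ \inf_{\text{studentized rules}}\ \limsup_{T\to\infty}\frac{m(T)}T\ \le\ \frac{12}{\sqrt\nu}.$$

The cause is the scale invariance of these rules. If we give up that invariance, sparse harm requires neither known variances nor normality.

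**Proposition 3 (One rule for many distributions).** *Let $\lambda_k=4^{-k}/(k+1)$. Give $\hat\theta_b$ weight $1$ when $|D|<1$, and weight $\lambda_k$ when $2^{k-1}\le|D|<2^k$, $k\ge1$. Fix any mean-zero law of $(\hat\theta_u-\theta_0,\ D-\mu)$ with finite moments of some order $p>2$ and with $\sigma_{bu}<\sigma_u^2$. Then this rule has smaller MSE than $\hat\theta_u$ for all $\mu$ outside a set of density zero.*

## 7 Discussion

The half-line of harm in existing performance curves is not forced by averaging, even with monotone weights. An arbitrarily small uniform change to the reference curve makes the rule beneficial outside a set of density zero. In particular, the *largest* beneficial bias is an unstable summary, and a bias threshold is better defined as the first crossing.

Our results concern where a rule loses, rather than by how much. The gains of (4) and (5) at large biases are very small, so these rules mainly serve to show that the lower bounds are exact. We have not determined the sharp constant in Theorem 4.

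## Appendix A: Proofs

Throughout, $C$ denotes a positive constant that may change between occurrences.

### A.1 Proofs of Minor Claims

**Equation (1).** Normal regression gives $\hat\theta_u-\theta_0=-\lambda^*\sigma_D(Z-t)+\varepsilon$, with $\varepsilon$ centered and independent of $Z$. Since $b'(t)=E_t[(Z-t)g(Z)]$, we have $E_t(Z-t-g(Z))^2=1-h(t)$. This proves (1), and also $h\le1$. Since $|g_{\rm ref}|\le1/2$, the same formula for $b'$ gives
$$\sup|g-g_{\rm ref}|\le\epsilon\le1\quad\Longrightarrow\quad\sup|h-h_{\rm ref}|\le4\epsilon.\tag{6}$$

**Proof of Proposition 1.** Let $g_\infty=\lim_{z\to\infty}g(z)$. If $g_\infty=\infty$, then $q=E_tg(Z)^2\to\infty$, and $h\le2\sqrt q-q$ is eventually negative. If $0<g_\infty<\infty$, then $h(t)\to-g_\infty^2$.

If $g_\infty=0$, then $g$ is nonincreasing beyond $A$, and it suffices to show that $b'<0$ eventually. If $g$ vanishes on $(A,\infty)$, then
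$$b(t)=2\phi(t)\int_0^Ag(z)e^{-z^2/2}\sinh(tz)\,dz,$$
so $b'/b\le-t+A\coth(tA)$. Otherwise $-dg$ charges a compact interval with left endpoint $A'>A$. Then $b'(t)\le Ct\phi(t-A)-C^{-1}\phi(t-A')$ for large $t$. Both bounds are eventually negative. ∎

**Proof of Proposition 2.** Write $L_k=\log a_k$ and $\beta_k=1/(a_{k+1}L_{k+1}^2)$. The function $(\log z)/z$ decreases on $[3,\infty)$. The jump of $g$ at each $a_k$ is downward and has size at most $1/a_k$. Hence the rule is monotone, with $0<w\le1$. Both $g$ and $g_{\rm ref}$ lie in $[0,1/A]$ beyond $A$, so (6) applies.

On $(a_k,a_{k+1})$, the density of $M$ is $2\beta_k/z-\beta_k^2\log^2z\ge\beta_k/z$. On $(-A,A)$ it is at least $-1$. For $t\in[a_k+R_k,a_{k+1}-R_k]$, keep only the positive contribution of $[t-1,t]$ in (3). This gives
$$h(t)\ge\frac{\beta_k}{3t}-2A\phi(t-A)-4\sum_{j\ge0}\frac{\phi(t-a_j)}{a_j}.$$
Now $t/a_j\le1+|t-a_j|$. The points $a_j$ are at least one unit apart and at least $R_k$ from $t$. Therefore, with constants depending only on $A$,
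$$t\,h(t)\ge\frac{\beta_k}3-C_AR_k\phi(R_k)\ge\frac1{a_{k+1}}\Big(\frac1{3L_{k+1}^2}-C_AR_ke^{-\sqrt{2L_{k+1}}}\Big).$$
This is positive for every $k$ once $a_1$ is large. ∎

### A.2 Proofs of Main Results

We use two lemmas, which are proved in Section A.3.

**Lemma 1 (Curvature).** *For an averaging rule, $B(t)=b(t)/t$ extends to a smooth, even, positive function with $(\log B)''\ge-1$. If $a\ge1$, $\ell>0$ and $b'(a)\ge0$, then*
$$\log\frac{b(a)}{b(a+\ell)}\le\frac{\ell^2}2+\min\Big\{\ell,\frac{\ell^2}{a^2}\Big\}.\tag{7}$$
*If the rule is monotone and $B$ is not constant, then $P(t)=-B'(t)/t$ is positive and satisfies $(\log P)''\ge-1$ for $t>0$.*

**Lemma 2 (Budget).** *Let $b$ be positive and smooth on $[t_0,\infty)$. Let $(a_j,a_j+\ell_j)$ be a locally finite family of disjoint subintervals, the last of which may be unbounded. Suppose $b'\ge b^2/2$ on their complement $E$ in $[t_0,\infty)$. For the bounded intervals, choose $v_j\ge0$ with $b(a_j+\ell_j)\ge e^{-v_j}b(a_j)$, and put $W(t)=\sum_{a_j+\ell_j\le t}v_j$. Then*
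$$\int_Ee^{-W}\le\frac2{b(t_0)},\qquad\text{and hence}\qquad|E\cap[t_0,T]|\le\frac{2e^{W(T)}}{b(t_0)}.\tag{8}$$

#### Proof of Theorem 1

For part 1, take $t_0=a_K$ with $K$ large. By (2) and (7), Lemma 2 applies with $v_j=\ell_j^2/2+(\ell_j/a_j)^2$. The second terms are summable, so (8) gives $\sum c_kd_k<\infty$.

For part 2, use rule (4). It has $0\le w\le1$ and $\sup|g-g_{\rm ref}|\le\max(2c_K,1/a_K)$. By (6), it is near-reference as $K\to\infty$.

Beyond $a_K$ we have $u'=2c$ and $1/2\le u\le1$, so the density of $M$ is $c^2(4\chi-\chi^2u^2)\ge0$. The atoms of $M$ in $(a_K,\infty)$ consist of one of mass at least $c_K$ at $a_K+\ell_K$, and a triple for each $k>K$:

- mass at least $c_{k-1}$ at $a_k-1$;
- mass at least $-4c_{k-1}$ at $a_k$;
- mass at least $c_k=c_{k-1}e^{-\ell_k^2/2}$ at $a_k+\ell_k$.

With $s=t-a_k$, the triple contributes to $h(t)$ at least
$$c_{k-1}\phi(s)\big[e^{-s-1/2}-4+e^{\ell_k(s-\ell_k)}\big].$$
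This is positive if $s\le-2$ or $s\ge\ell_k+2$. In particular, the mirror-image triples contribute positively for all $t\ge0$.

For $t\ge a_K$, the restriction of $M$ to $[-a_K,a_K]$ contributes at least $-C\phi(t-a_K)$. For large $t$, this is outweighed by the term $c_K\phi(t-a_K-\ell_K)$ from the first atom. ∎

#### Proof of Theorem 2

Put $x=1+m(T)$. We show that
$$T\le x+\frac2\kappa e^{x^2/2}.$$
Since $x\le e^{x^2/2}$, this implies the lower bound.

If $[1,T]\subset H$, the claim is immediate. Otherwise let $t_0$ be the first point of $[1,T]\setminus H$, and let $y=|H\cap[t_0,T]|$. Then $t_0+y\le x$. Since $B(0)=b'(0)=\kappa$ and $B'(0)=0$, Lemma 1 gives $b(t_0)\ge\kappa e^{-t_0^2/2}$.

Apply Lemma 2 to the components of $H$ beyond $t_0$, with $v_j=\ell_j^2/2+\ell_j$. Then $W(T)\le y^2/2+y$, and
$$T-x\le\frac2\kappa\exp\Big(\frac{t_0^2+y^2}2+y\Big)\le\frac2\kappa e^{x^2/2}.$$

The bound on $1+2/\kappa$ follows from $h(0)\le\min(1,2\kappa)$. For the converse, use Proposition 2 with $A\ge4/\epsilon$ and $a_1=2T$. For large $T$, it gives $m(T)\le A+1+\sqrt{2\log 2T}$. ∎

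#### Proof of Theorem 3

**Attainment for averaging rules.** Take $\log a_k=\tau^{2k}$ and $\ell_k^2=2\log(a_{k+1}/a_k)+2$. Then $\ell_k,d_k\ge1$ and $c_kd_k\le a_1e^{-k}$, so Theorem 1(2) applies. Since $\tau^2-1=\tau$, we have $\ell_k\sim\sqrt{2\tau}\,\tau^k$. For $a_k-2\le T<a_{k+1}-2$,
$$m(T)\le O(1)+\sum_{j\le k}(\ell_j+4)\sim\sqrt{2\tau}\,\frac{\tau^{k+1}}{\tau-1}=\tau^{5/2}\sqrt{2\log a_k}.$$

**Attainment for monotone rules.** Let $r=1+\sqrt2$. In Proposition 2, take $\log a_k=r^{2(k+k_0)}$ for $k\ge1$, with $k_0$ large. For $a_k-R_{k-1}\le T<a_{k+1}-R_k$,
$$m(T)\le O(1)+\sum_{j=1}^k(R_{j-1}+R_j)\sim\frac{r(r+1)}{r-1}\sqrt{2\log a_k}=r^2\sqrt{2\log a_k}.$$
In both constructions $\log T\ge(1-o(1))\log a_k$, which gives the claimed upper limits.

**Preparation for the lower bounds.** Suppose that $m(T)\le c_0\sqrt{2\log T}$ for all large $T$, for some $c_0>0$. Choose a large $t_0\notin H$. List the components of $H$ beyond $t_0$ as $(a_j,a_j+\ell_j)$, and put $L_j=\log a_j$.

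These components are bounded, with $\ell_j\le c_0\sqrt{2\log(a_j+\ell_j)}$. Increasing $t_0$, we may assume that $\ell_j\le L_j^2<a_j/4$ for all $j$. The components with $2^i\le L_j<2^{i+1}$ have total length $O(2^{i/2})$. Hence
$$\sum_j\frac{\ell_j^2}{a_j^2}\le\sum_j\frac{\ell_j}{L_j^2}<\infty.\tag{9}$$

**Lower bound for averaging rules.** Suppose $c_0^2<\tau^5$. Put $S_k=\sum_{j\le k}\ell_j$ and $Q_k=\sum_{j\le k}\ell_j^2$. The complement of $H$ has density one. So (7)–(9) show that there are infinitely many components, and that
$$2L_{k+1}\le Q_k+O(1).$$
In particular, $Q_k\to\infty$. Also $S_{k+1}\le m(2a_{k+1})$. Fixing $\gamma\in(c_0^2,\tau^5)$, we obtain $S_{k+1}^2\le\gamma Q_k$ for large $k$.

Set $r_k=S_{k+1}/S_k>1$ and $x_k=Q_k/S_k^2$. Then
$$x_k\ge\frac{r_k^2}\gamma,\qquad x_{k+1}=\frac{x_k+(r_k-1)^2}{r_k^2}.$$
On $r>1$, the function $r^2(r+1)/(r-1)$ is minimized where $r^2=r+1$, with value $\tau^5$. Consequently, for large $k$,
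$$x_{k+1}-x_k=(r_k^2-1)\Big[\frac{r_k-1}{r_k^2(r_k+1)}-\frac{x_k}{r_k^2}\Big]\le-(r_k^2-1)\big(\gamma^{-1}-\tau^{-5}\big).$$
Since $x_k>0$, the sum $\sum(r_k^2-1)$ is finite, so $S_k$ is bounded. This contradicts $S_k^2\ge Q_k\to\infty$.

**Lower bound for monotone rules.** Suppose $c_0<(1+\sqrt2)^2$. Choose $\epsilon>0$ so that $c=c_0(1+\epsilon)^2<(1+\sqrt2)^2$. For a component $(a,a+\ell)$, write $L=\log a$ and $\Delta=\log\{b(a)/b(a+\ell)\}$. Call the component *major* if $\Delta>\ell/L^2$.

*Step 1: major components are long.* On a major component, $B(a+\ell)\le e^{-\Delta}B(a)$, so $B$ is not constant. Let $P$ attain its maximum $P^*$ over $[a,a+\ell]$ at $t^*$. Then
$$2a\ell P^*\ge\int_a^{a+\ell}tP(t)\,dt=B(a)-B(a+\ell)\ge B(a)\big(1-e^{-\ell/L^2}\big)\ge\frac{\ell B(a)}{2L^2}.$$
At both endpoints, (2) gives $b'=B-t^2P\ge0$. It follows that
$$\frac{P^*}{P(a)}\ge\frac a{4L^2}>1,\qquad\frac{P^*}{P(a+\ell)}\ge\frac{ae^\Delta}{4L^2}>1.$$
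Thus $t^*$ is an interior point, and Lemma 1 gives $\log P(t)\ge\log P^*-(t-t^*)^2/2$. Evaluate this at both endpoints. Since $\log(4L^2)=o(L)$, for $t_0$ large enough we get
$$(1+\epsilon)\ell\ge\sqrt{2L}+\sqrt{2L+2\Delta}.\tag{10}$$

*Step 2: a linear recursion.* Apply Lemma 2 with $v_j=\max(\Delta_j,0)$. By (9), the components that are not major contribute a bounded amount to $W$. So there are infinitely many major components. From now on, index only these, by $k=1,2,\dots$.

By (8), there is a constant $e_0>0$ such that the numbers $e_k=(e_0^2+2\sum_{j\le k}\Delta_j)^{1/2}$ satisfy $\sqrt{2L_k}\le e_{k-1}$ for all $k\ge1$. Put
$$y_k=\frac{1}{c_0(1+\epsilon)}\sum_{j\le k}\ell_j,\qquad y_0=0.$$
The sum is at most $m(2a_k)$, so for large $t_0$ we have $y_k\le\sqrt{2L_k}\le e_{k-1}$. By (10),
$$c(y_k-y_{k-1})\ge y_k+\sqrt{y_k^2+e_k^2-e_{k-1}^2}\ge2y_k+e_k-e_{k-1}.$$
The last inequality follows by squaring and using $y_k\le e_{k-1}$. Summing, and using $e_k\ge y_{k+1}$, gives
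$$cy_k\ge2\sum_{j\le k}y_j+y_{k+1}-e_0.$$

*Step 3: the contradiction.* Let $Y_k=\sum_{j\le k}y_j-e_0/2$, which increases to infinity. The last display says that $Y_{k+1}\le(c-1)Y_k-cY_{k-1}$. For large $k$, the ratios $r_k=Y_k/Y_{k-1}>1$ therefore satisfy
$$r_{k+1}\le c-1-\frac c{r_k}\le r_k-(1+2\sqrt c-c),$$
where we used $r_k+c/r_k\ge2\sqrt c$. The quantity in parentheses is positive because $\sqrt c<1+\sqrt2$. Hence $r_k$ eventually falls below $1$, a contradiction. ∎

#### Proof of Theorem 4

**Lower bound.** First let $\nu$ be even, and put $p=\nu+1$. Use polar coordinates for $(Z,\sqrt\nu U)$, with radius $r$ and $Z=\pm ry$. Adding the contributions of the two signs gives
$$b(t)=e^{-t^2/2}\int_{(0,1)}\int_{\mathbb R}r^pe^{tyr-r^2/2}\,dr\,\pi(dy)$$
for a nonzero finite positive measure $\pi$.

For standard normal $X$, we have $E(s+X)^p=s\prod_{i=1}^{\nu/2}(s^2+\zeta_i^2)$, where the real numbers $\pm\zeta_i$ are the nonzero roots of the $p$th probabilists' Hermite polynomial. Hence
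$$\frac{b(t)}{t^p}=C\int y\,e^{-(1-y^2)t^2/2}\prod_i\Big(y^2+\frac{\zeta_i^2}{t^2}\Big)\pi(dy).$$
Sums, products and mixtures preserve log-convexity. So $b(t)/t^p$ is positive and log-convex as a function of $t^2$.

For odd $\nu$, write a $\chi^2_\nu$ variable as a $\chi^2_{\nu+1}$ variable times an independent $\mathrm{Beta}(\nu/2,1/2)$ variable. Averaging the weight over the beta variable leaves $b$ unchanged. The same conclusion then holds with $p=\nu+2$.

If $b'(a)\ge0$, the tangent inequality at $t^2=a^2$ gives, with $x=\ell/a$,
$$\log\frac{b(a)}{b(a+\ell)}\le\frac p2\{(1+x)^2-1\}-p\log(1+x)\le px^2.$$

Suppose $m(T)\le\alpha T$ for large $T$, where $\alpha<1$, and put $\eta=\alpha/(1-\alpha)$. List the components beyond a large $t_0\notin H$, and let $S_j=\sum_{i\le j}\ell_i$. From $S_j\le\alpha(a_j+\ell_j)\le\alpha(a_j+S_j)$ we get $S_j\le\eta a_j$. So in Lemma 2 we may take
$$v_j=p(\ell_j/a_j)^2\le p\eta^2\,\ell_j/S_j.$$
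Since $\ell_j/S_j\le\log(S_j/S_{j-1})$ for $j\ge2$, we have $W(T)\le p\eta^2\log T+O(1)$. Now (8) gives $(1-\alpha)T-t_0\le CT^{p\eta^2}$. This forces $p\eta^2\ge1$, that is, $\alpha\ge1/(1+\sqrt p)$.

**Upper bound.** Put $\delta=\nu^{-1/2}$. We may assume $\delta<1/12$, since otherwise the bound is trivial. Constants below may depend on $\nu$, but not on the small parameter $\epsilon>0$.

Let $g(x)=xw(x)$ be the step function that vanishes on $[0,1)$, jumps by $\epsilon$ at $1$, and for each $k\ge1$ jumps by
$$2\epsilon2^{-k},\quad-4\epsilon2^{-k},\quad\epsilon2^{-k}\qquad\text{at}\qquad2^ke^{-\delta},\quad2^k,\quad2^ke^\delta .$$
Then $0\le g(x)\le4\epsilon\min(1,1/x)$. Extend $g$ oddly. The correction is $Ug(Z/U)$, and its second moment is $O(\epsilon^2t^{-2})$.

Let $\bar g(z)=E[Ug(z/U)]$ and $F(y)=\exp\{\nu(y-e^{2y}/2)\}$. A jump of size $J$ at $x$ contributes $CJx^{-1}F(\log(z/x))$ to $\bar g'(z)$ for $z>0$. Thus
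$$\bar g'(z)=C\epsilon\Big[F(\log z)+\sum_{k\ge1}4^{-k}\Psi\big(\log(z/2^k)\big)\Big],$$
where
$$\Psi(y)=2e^\delta F(y+\delta)-4F(y)+e^{-\delta}F(y-\delta).$$
Since $(\log F)'=\nu(1-e^{2y})$, we have $F(y+\delta)\ge e^2F(y)$ for $y\le-3\delta$, and $F(y-\delta)\ge e^4F(y)$ for $y\ge3\delta$. So $\Psi>0$ for $|y|\ge3\delta$.

Outside $G=\bigcup_k(2^ke^{-3\delta},2^ke^{3\delta})$, every term in the sum is therefore positive. For $z\ge2$ outside $G$, the term with $2^k\le z<2^{k+1}$ gives $\bar g'(z)\ge\epsilon/(Cz^2)$.

The function $e^{2y}F'(y)$ decays at least exponentially in both directions, so termwise differentiation gives $\bar g''(z)=O(\epsilon z^{-3})$. Also $\bar g'=O(\epsilon)$ on $\mathbb R$. Hence $b'(t)=(\phi*\bar g')(t)=\bar g'(t)+O(\epsilon t^{-3})$, and for large $t\notin G$,
$$h(t)\ge\epsilon t^{-2}\{C^{-1}-O(1/t)-O(\epsilon)\}.$$
For small $\epsilon$, the set $H\setminus G$ is therefore bounded. The upper density of $G$ is $2(1-e^{-6\delta})\le12\delta$. ∎

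#### Proof of Proposition 3

Write the rule as $\hat\theta_u+f(D)$, so that $|f(x)|\le\min(1,1/|x|)$. Put $\xi=\theta_0-\hat\theta_u$, $\eta=D-\mu$ and $s=E\xi\eta=\sigma_u^2-\sigma_{bu}>0$. The reduction in MSE is $E[2\xi f(D)-f(D)^2]$.

Fix a small $\epsilon>0$, and let $\mu\in J_k=[(1+\epsilon)2^{k-1},(1-\epsilon)2^k]$. For large $k$, the constant weight $\lambda_k$ reduces the MSE by
$$2\lambda_ks-\lambda_k^2(\mu^2+\sigma_D^2)\ge s\lambda_k.$$
Our rule uses this weight except on the event $A_k=\{|\eta|\ge\epsilon2^{k-1}\}$. Its reduction is therefore at least
$$s\lambda_k-2\lambda_kE\big[|\xi D|1_{A_k}\big]-E\big[(2|\xi|+1)|f(\mu+\eta)|1_{A_k}\big].$$

On $A_k$ we have $|D|\le(1+2/\epsilon)|\eta|$, so the second term is $o(\lambda_k)$ uniformly on $J_k$. The integral of $|f|$ over any interval of length $2^k$ is $O(k)$. By Fubini's theorem and the Cauchy–Schwarz inequality, the integral of the third term over $\mu\in J_k$ is
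$$O\big(k\Pr(A_k)^{1/2}\big)=O\big(k2^{-kp/2}\big)=o(2^k\lambda_k).$$
Markov's inequality shows that the reduction is positive on $J_k$ outside a set of length $o(2^k)$. So the exceptional positive biases have upper density $O(\epsilon)$, and $\epsilon$ is arbitrary. Negative biases are handled by reflection. ∎

### A.3 Proofs of the Lemmas

**Proof of Lemma 1.** Let $f\ge0$ be a function on $(0,\infty)$ that has at most linear growth and is not almost everywhere zero. The identity
$$\frac{\phi(t-z)-\phi(t+z)}t=\phi(t)e^{-z^2/2}\int_{-z}^ze^{tx}\,dx$$
gives
$$\frac1t\int_0^\infty f(z)\{\phi(t-z)-\phi(t+z)\}\,dz=(\phi*k_f)(t),\qquad k_f(x)=e^{x^2/2}\int_{|x|}^\infty f(z)e^{-z^2/2}\,dz.\tag{11}$$
The function $e^{t^2/2}(\phi*k_f)(t)$ is the Laplace transform of a positive measure, so it is log-convex. Thus (11) is smooth, even and positive, and its logarithm has second derivative at least $-1$. Taking $f=g$ proves the claims about $B$.

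If $b'(a)\ge0$, then $(\log B)'(a)\ge-1/a$. So for $t\ge a\ge1$,
$$-(\log b)'(t)\le(t-a)+\frac1a-\frac1t\le(t-a)+\min\Big\{1,\frac{t-a}{a^2}\Big\}.$$
Integrating gives (7).

Finally, let $w$ be nonincreasing and write $k=k_g$. For $x>0$, $k(x)$ is a weighted mean of $w$ over $[x,\infty)$. Hence $-k'(x)=x\{w(x)-k(x)\}\ge0$ almost everywhere. Since $B'=\phi*k'$ and $k'$ is odd, $P$ is the transform (11) of $f=-k'$. This $f$ is nonzero when $B$ is not constant. ∎

**Proof of Lemma 2.** Consider the positive function $y=e^{-W}/b$ on $E$, which starts at $y(t_0)=1/b(t_0)$. Within each interval of $E$, $W$ is constant and
$$y'=-e^{-W}b'/b^2\le-\tfrac12e^{-W}.$$
Across each omitted bounded interval, the choice of $v_j$ gives $y(a_j+\ell_j)\le y(a_j)$. The total decrease of $y$ is at most $1/b(t_0)$, which proves the first bound. The second follows because $W$ is nondecreasing. ∎
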